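# How many trials does the Bernstein–Dirichlet posterior need? A sharp threshold for binomial data

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Bernstein–Dirichlet process; binomial mixture; contraction rate; inconsistency; posterior consistency.

*MSC 2020:* Primary 62G20; secondary 62C10, 62G07.

*Abstract:* We consider $n$ binomial counts with $N$ trials each, whose success probabilities are drawn from an unknown density. The density is given a Bernstein–Dirichlet prior with fixed precision, a positive continuous base density, and probability $\exp\{-(a+o(1))k^\varsigma\}$ on the order $k$. For $\varsigma>1$ and any Hölder smoothness $s>1$, we prove that the posterior is consistent at every strictly positive $s$-smooth density if and only if $N^{2\varsigma-1}/\log n\to\infty$. The criterion is the same for the supremum, Kullback–Leibler, $L_2$ and $L_1$ distances. It replaces the condition $N\asymp n^u$, $u<1/8$, of Zhang & Liu (2012), and it disproves their conjecture that Kullback–Leibler consistency fails when $N$ is much smaller than $n$. If $N\to\infty$ but the criterion fails, the posterior is inconsistent at a generic positive, infinitely differentiable density. We also give sufficient conditions for unequal and for random numbers of trials. For $\varsigma>1/2$ and $N$ between a power of $\log n$ and a power of $n$, the posterior adapts to $s$ and attains the minimax $L_2$ rate up to an arbitrarily small loss in the exponent.

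## 1. INTRODUCTION

Consider independent counts $y_i\sim\mathrm{Binom}(N_i,\theta_i)$, $i=1,\ldots,n$, where the $N_i$ are known and the unobserved $\theta_i$ are sampled from a density $p_0$ on $[0,1]$. A count based on $N$ trials depends on $p_0$ only through its first $N$ moments, so $p_0$ cannot be recovered if the numbers of trials stay bounded. We ask how fast they must grow for a standard nonparametric Bayes procedure to recover it.

The frequentist side of the problem is well developed. Roueff & Rydén (2005) studied series estimators for mixtures of discrete distributions. Tian, Kong, & Valiant (2017) and Vinayak et al. (2019) obtained Wasserstein rates for binomial mixtures, while Ye & Bickel (2021) and Lee, Baćak, & Kennedy (2025) analyzed histogram and kernel estimators. Recently, Lee & Kennedy (2026) found the minimax rate for estimating an $s$-smooth $p_0$ at an interior point. With $N_i=N$, it is $N^{-s}$ for $N\le\log n$, it is $n^{-s/(2s+1)}$ for $N\ge n^{2/(2s+1)}$, and it is $[N\{1+\log(n/N^{s+1/2})\}]^{-s/2}$ in between. Thus consistent estimation is possible however slowly $N$ grows.

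On the Bayesian side, Petrone (1999) introduced the following prior. Write $\beta_{j,k}$ for the $\mathrm{Beta}(j,k+1-j)$ density. A *Bernstein density of order $k$* is a mixture $b=\sum_{j=1}^kW_j\beta_{j,k}$, where $W$ is a probability vector.

**Definition 1.** *Given a distribution $\eta$ on the positive integers, a constant $M>0$ and a distribution function $F_0$ on $[0,1]$, the Bernstein–Dirichlet process (BDP) is the law $\Pi$ of $b$ when $k\sim\eta$ and, given $k$, $W$ is Dirichlet with parameters $\alpha_j=M\{F_0(j/k)-F_0((j-1)/k)\}$.*

For directly observed $\theta_i$, consistency of the BDP is due to Petrone & Wasserman (2002). Rates were obtained by Ghosal (2001), Walker, Lijoi, & Prünster (2007) and Kruijer & van der Vaart (2008). The last of these gives $n^{-s/(2s+2)}$, up to logarithms, for $s\le2$.

The work closest to ours is that of Zhang & Liu (2012), who studied the hierarchical model

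$$y_i\mid\theta_i\sim\mathrm{Binom}(N_i,\theta_i),\qquad \theta_i\mid b\overset{i.i.d.}{\sim}b,\qquad b\sim\Pi. \tag{1}$$

Taking $N_i=N$, they proved Kullback–Leibler (KL) consistency when $n=O(N^v)$ with $v<1/6$. They proved $L_2$ consistency when $N\asymp n^u$ with $u<1/8$ and $\eta(k)\asymp\exp(-k^\varsigma)$ with $\varsigma>(1-u)/u$. They conjectured that KL consistency fails when $N$ is much smaller than $n$, and they left open the case of random $N_i$.

For the priors of their second theorem, and more generally for $\varsigma>1$, we find the exact condition on $N$ for consistency at all positive smooth densities. It asks only for a fractional power of $\log n$, but it asks for more than $N\to\infty$. Below the threshold, the posterior can be inconsistent although consistent estimators exist.

Section 2 describes the posterior and the information carried by the counts. Section 3 states the threshold and the two theorems behind it. Section 4 treats rates and random numbers of trials, and Section 5 lists the remaining questions. Proofs are in the Appendix.

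## 2. THE POSTERIOR AND THE INFORMATION IN BINOMIAL DATA

For an integrable function $f$, put

$$\psi_f(y\mid N)=\binom Ny\int_0^1x^y(1-x)^{N-y}f(x)\,dx .$$

Under (1), the posterior $\Pi(db\mid\mathbf y)$ is proportional to $\prod_i\psi_b(y_i\mid N_i)\,\Pi(db)$. We write $E_p$ for expectation when the $y_i$ are independent with laws $\psi_p(\cdot\mid N_i)$. The $N_i$ may depend on $n$.

Let $\phi_l$ be the orthonormal Legendre polynomials on $[0,1]$, so that $\|\phi_l\|_\infty=\sqrt{2l+1}$. Put $c_l(f)=\int f\phi_l$ and $S_Lf=\sum_{l\le L}c_l(f)\phi_l$, and define $T_kf(j)=\int f\beta_{j,k}$. By Derriennic (1981, Theorem III.3), the operator $f\mapsto k^{-1}\sum_jT_kf(j)\beta_{j,k}$ has eigenfunctions $\phi_l$ and eigenvalues

$$\lambda_{l,k}=\prod_{i=1}^l\frac{k-i}{k+i}.$$

These decrease in $l$, increase in $k$, and vanish for $l\ge k$. Moreover,

$$\lambda_{2l,k}\le\lambda_{l,k}^2,\qquad \lambda_{l,k}\le e^{-l^2/k},\qquad \lambda_{l,k}\ge e^{-6l^2/k}\ \text{ if } l<k. \tag{2}$$

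The first two bounds hold because the positive factors decrease and are at most $e^{-2i/k}$. For the third, when $l\le k/2$ use $(1-x)/(1+x)\ge e^{-3x}$ on $[0,1/2]$. Otherwise use $\lambda_{k-1,k}=\binom{2k-1}k^{-1}\ge4^{-k}$.

Since $(N+1)\psi_f(y\mid N)=T_{N+1}f(y+1)$, this quantity lies between $\inf f$ and $\sup f$, and

$$(N+1)\sum_y\psi_f(y\mid N)^2=\sum_l\lambda_{l,N+1}\,c_l(f)^2. \tag{3}$$

We therefore measure the information about the $l$th coefficient by

$$I_n(l)=\sum_{i=1}^n\lambda_{l,N_i+1}.$$

Identity (3), and the idea of an effective sample size for each degree, are also central in Lee & Kennedy (2026).

## 3. POSTERIOR CONSISTENCY AND INCONSISTENCY OF THE BDP

Let $C^s$ be the space of functions on $[0,1]$ whose derivative of order $\lceil s\rceil-1$ is Hölder with exponent $s+1-\lceil s\rceil$. Let $\mathcal P^s$ be the set of densities in $C^s$ that are strictly positive on $[0,1]$. The set $\mathcal P^\infty=\bigcap_s\mathcal P^s$ carries the topology of uniform convergence of each derivative. A subset of it is *residual* if it contains a countable intersection of dense open sets. Residual sets are dense, by Baire's theorem.

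**Definition 2.** *The BDP has tail index $\varsigma>0$ if $F_0$ has a continuous, strictly positive density on $[0,1]$, $\eta(k)>0$ for all $k$, and $-k^{-\varsigma}\log\eta(k)\to a$ for some $a\in(0,\infty)$.*

We call the posterior *consistent at $p_0$* for a distance $d$ if $E_{p_0}\Pi\{d(p_0,b)>\epsilon\mid\mathbf y\}\to0$ for all $\epsilon>0$. The KL distance is $\int p_0\log(p_0/b)$.

**Theorem 1.** *Suppose (i) $s>1$; (ii) the BDP has tail index $\varsigma>1$; (iii) $N_i=N=N(n)$ for all $i$; and (iv) $d$ is the supremum, KL, $L_2$ or $L_1$ distance. Then the posterior is consistent for $d$ at every $p_0\in\mathcal P^s$ if and only if*

$$\frac{N^{2\varsigma-1}}{\log n}\longrightarrow\infty. \tag{4}$$

The case $s=2$ contains Theorem 2 of Zhang & Liu (2012), with their finite second derivative understood as bounded. Their conditions force $\varsigma>7$. For their priors, therefore, $N\ge(\log n)^{1/13}$ already gives uniform and KL consistency, and no upper bound on $N$ is needed. In particular, the conjectured failure does not occur for any $N\asymp n^u$ with $u>0$. Their Theorem 1, for $N$ much larger than $n$, allows other priors and once-differentiable densities with zeros, and it is not contained in ours.

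Each direction of Theorem 1 follows from a more general statement. The first allows arbitrary numbers of trials.

**Theorem 2.** *Suppose (i) $p_0\in\mathcal P^s$ and $1<\gamma<s$; (ii) the BDP has tail index $\varsigma>1/2$; and (iii) the integer*

$$J=\max\{l\ge0:\ I_n(l)\ge l^{2\gamma+2\varsigma}\}$$

*satisfies $J^{2\varsigma-1}/\log n\to\infty$. Then the posterior is consistent at $p_0$ for the supremum and KL distances. If also (iv) $J^{2\varsigma-1}/\{(\log J)^\varsigma\log n\}\to\infty$, then for some constant $C$,*

$$E_{p_0}\Pi\{\|b-p_0\|_2>CJ^{-\gamma}\mid\mathbf y\}\to0 .$$

Here $J$ counts the Legendre coefficients that the data determine accurately. Fitting them costs a factor $e^{-O(J\log n)}$ in the prior probability of the weights. A Bernstein density can oscillate appreciably beyond degree $J$ only if its order is at least a multiple of $J^2$, which costs $e^{-cJ^{2\varsigma}}$. Condition (iii) says that the second cost dominates.

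**Theorem 3.** *Suppose (i) the BDP has tail index $\varsigma>0$; (ii) $N_i=N$ for all $i$; and (iii) along some subsequence of sample sizes,*

$$N\to\infty,\qquad N\log N=o(\log n),\qquad N^{2\varsigma-1}=O(\log n).$$

*Then for every $p_0$ in a residual subset of $\mathcal P^\infty$, there is a $\Delta>0$ such that*

$$\limsup_{n\to\infty}E_{p_0}\Pi\{\|b-p_0\|_1>\Delta\mid\mathbf y\}=1 .$$

The cause of the failure is sparsity. The first $N$ moments of a positive polynomial density can be matched, to within any negative power of $N$, by an oscillating Bernstein density of order about $\epsilon N^2$ that has at most $0.9N$ nonzero weights. An algebraic identity shows that, after a small perturbation, every other close fit to these moments needs at least $N$ weights or a prohibitively large order. Each weight costs about $n^{-1/2}$, so under Condition (iii) the posterior selects the oscillating density.

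The preference of small Dirichlet parameters for empty components is familiar from Rousseau & Mengersen (2011). The use of Baire category to exhibit inconsistency goes back to Freedman (1965).

## 4. CONTRACTION RATES AND RANDOM NUMBERS OF TRIALS

**Corollary 1.** *Suppose (i) $p_0\in\mathcal P^s$ with $s>1$; (ii) the BDP has tail index $\varsigma>1/2$; and (iii) $N_i=N\to\infty$. Put*

$$R_n=\min\{N,\ \sqrt{N\log n},\ n^{1/(2s+2\varsigma)}\}.$$

*(a) If $R_n^{2\varsigma-1}/\log n\to\infty$, the posterior is consistent at $p_0$ for the supremum and KL distances.*

*(b) If $R_n^{2\varsigma-1}/\{(\log R_n)^\varsigma\log n\}\to\infty$, it contracts in $L_2$ at rate $R_n^{-\gamma}$ for every $\gamma<s$.*

*(c) The minimax $L_2$ risk over the densities with $\|p-1\|_{C^s}\le1/2$ is at least a constant multiple of $\min\{N,\sqrt{N\log n}\}^{-s}$.*

Part (c) is the $L_2$ counterpart of the pointwise bounds of Lee & Kennedy (2026), and is included only as a benchmark. It shows that the exponent in (b) is optimal, up to an arbitrarily small loss, when $N\le n^{1/(s+\varsigma)}/\log n$. The prior does not depend on $s$, and there is no saturation at $s=2$.

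Consistency does not require the typical number of trials to grow at all.

**Corollary 2.** *Suppose (i) $p_0\in\mathcal P^s$ with $s>1$; (ii) the BDP has tail index $\varsigma>1$; and (iii) $N_1,N_2,\ldots$ are i.i.d., independent of the $\theta_i$, with $-\log P(N_1\ge m)=o(m^{2\varsigma-1})$. Then, for almost every sequence $(N_i)$, the posterior is consistent at $p_0$ for the supremum and KL distances.*

Condition (iii) holds for every nondegenerate Poisson, geometric or negative binomial distribution.

## 5. DISCUSSION

For tail index $\varsigma>1$ and a common number of trials, $(\log n)^{1/(2\varsigma-1)}$ is the exact boundary for consistency of the BDP at all positive smooth densities. A lighter tail on the order lowers this boundary, whereas a heavier tail improves our rate for large $N$. The inconsistency is an asymptotic statement: the constant $\Delta$ that we construct is very small, and we do not claim that the effect is visible at ordinary sample sizes.

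Some questions remain. For $\varsigma\le1$ our conditions do not meet. With a geometric prior on $k$, for example, we have consistency if $N/\log n\to\infty$, and generic inconsistency if $N\to\infty$ with $N\log N=o(\log n)$. For very large $N$, our limiting exponent $s/(2s+2\varsigma)$ approaches the minimax value only as $\varsigma\downarrow1/2$. We have not treated densities with zeros, smoothness $s\le1$, or a prior on $M$.

## BIBLIOGRAPHY

Dai, F. & Xu, Y. (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, New York.

Derriennic, M.-M. (1981). Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. *Journal of Approximation Theory*, 31, 325–343.

DeVore, R. A. & Lorentz, G. G. (1993). *Constructive Approximation*. Springer, Berlin.

Freedman, D. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *The Annals of Mathematical Statistics*, 36, 454–456.

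Ghosal, S. (2001). Convergence rates for density estimation with Bernstein polynomials. *The Annals of Statistics*, 29, 1264–1280.

Ghosal, S., Ghosh, J. K., & van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *The Annals of Statistics*, 28, 500–531.

Ghosal, S. & van der Vaart, A. W. (2007). Posterior convergence rates of Dirichlet mixtures at smooth densities. *The Annals of Statistics*, 35, 697–723.

Gronwall, T. H. (1913). Über die Laplacesche Reihe. *Mathematische Annalen*, 74, 213–270.

Knapik, B. & Salomond, J.-B. (2018). A general approach to posterior contraction in nonparametric inverse problems. *Bernoulli*, 24, 2091–2121.

Kruijer, W. & van der Vaart, A. W. (2008). Posterior convergence rates for Dirichlet mixtures of beta densities. *Journal of Statistical Planning and Inference*, 138, 1981–1992.

Lee, J., Baćak, V., & Kennedy, E. H. (2025). Learning smooth populations of parameters with trial heterogeneity. arXiv:2507.23140.

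Lee, J. & Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Lorentz, G. G. (1963). The degree of approximation by polynomials with positive coefficients. *Mathematische Annalen*, 151, 239–251.

Petrone, S. (1999). Random Bernstein polynomials. *Scandinavian Journal of Statistics*, 26, 373–393.

Petrone, S. & Wasserman, L. (2002). Consistency of Bernstein polynomial posteriors. *Journal of the Royal Statistical Society, Series B*, 64, 79–100.

Roueff, F. & Rydén, T. (2005). Nonparametric estimation of mixing densities for discrete distributions. *The Annals of Statistics*, 33, 2066–2108.

Rousseau, J. & Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society, Series B*, 73, 689–710.

Tian, K., Kong, W., & Valiant, G. (2017). Learning populations of parameters. *Advances in Neural Information Processing Systems*, 30.

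Vinayak, R. K., Kong, W., Valiant, G., & Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *Proceedings of the 36th International Conference on Machine Learning*.

Walker, S. G. (2004). New approaches to Bayesian consistency. *The Annals of Statistics*, 32, 2028–2043.

Walker, S. G., Lijoi, A., & Prünster, I. (2007). On rates of convergence for posterior distributions in infinite-dimensional models. *The Annals of Statistics*, 35, 738–746.

Ye, Y. & Bickel, P. J. (2021). Binomial mixture model with U-shape constraint. arXiv:2107.13756.

Zhang, T. & Liu, J. S. (2012). Nonparametric hierarchical Bayes analysis of binomial data via Bernstein polynomial priors. *The Canadian Journal of Statistics*, 40, 328–344.

## APPENDIX

The positive constants $c,C$ may change from line to line and do not depend on $n$. Asymptotic inequalities are asserted for all sufficiently large values of the index.

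### A.1. Bounds on the posterior and the prior

Let $p$ be the true density. Abbreviate $\psi_f(\cdot\mid N_i)$ to $\psi_{f,i}$, write $h^2(\psi,\psi')=\sum_y(\sqrt\psi-\sqrt{\psi'})^2$, and put

$$\chi^2(b)=\sum_i\sum_y\frac{(\psi_{p,i}-\psi_{b,i})^2}{\psi_{b,i}},\qquad H^2(b)=\sum_ih^2(\psi_{p,i},\psi_{b,i}),\qquad B_t=\{\chi^2\le t\}.$$

Identity (3) gives

$$(\inf b)\,\chi^2(b)\le\sum_lI_n(l)\,c_l(b-p)^2\le2(\|b\|_\infty+\|p\|_\infty)H^2(b). \tag{5}$$

Call a measurable set of parameters $(k,W)$ a *cell* if $\sum_id_i\le1$, where $d_i$ is the $\ell_1$ diameter of the corresponding set of laws $\psi_{b,i}$. The next two lemmas adapt arguments of Ghosal, Ghosh, & van der Vaart (2000), Walker (2004) and Ghosal & van der Vaart (2007).

**Lemma 1.** *Let $\Pi(B_t)>0$. For any measurable $\mathcal A$,*

$$E_p\Pi(\mathcal A\mid\mathbf y)\le e^{-t}+e^{2t}\Pi(\mathcal A)/\Pi(B_t). \tag{6}$$

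*If $\mathcal A$ is a union of $\mathcal N$ cells, then*

$$E_p\Pi(\mathcal A\cap\{H^2\ge r\}\mid\mathbf y)\le e^{-t}+\mathcal N e^{t+1-r/4}\,\Pi(B_t)^{-1/2}. \tag{7}$$

*Proof.* Let $\Lambda(b)$ be the likelihood ratio of $b$ to $p$. On $B_t$ we have $E_p\Lambda(b)^{-1}\le e^t$. By the Jensen and Markov inequalities, $\int\Lambda\,d\Pi\ge e^{-2t}\Pi(B_t)$ outside an event of probability at most $e^{-t}$. Since $E_p\Lambda(b)=1$, (6) follows.

Let $\mathcal C$ be the intersection of a cell with $\{H^2\ge r\}$. We may assume $\Pi(\mathcal C)>0$, and we fix $b'\in\mathcal C$. Then

$$\int_{\mathcal C}\Lambda\,d\Pi=\Pi(\mathcal C)\prod_i\frac{q_i(y_i)}{\psi_{p,i}(y_i)},$$

where $q_i$ is a mixture of the $\psi_{b,i}$, $b\in\mathcal C$, that depends only on $y_1,\ldots,y_{i-1}$. Because $h^2$ is at most the $\ell_1$ distance,

$$h^2(q_i,\psi_{p,i})\ge\tfrac12h^2(\psi_{b',i},\psi_{p,i})-d_i .$$

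The conditional mean of $\{q_i(y_i)/\psi_{p,i}(y_i)\}^{1/2}$ is $1-h^2(q_i,\psi_{p,i})/2$. Hence $E_p(\int_{\mathcal C}\Lambda\,d\Pi)^{1/2}\le e^{1/2-r/4}$. Bound $\Pi(\mathcal C\mid\mathbf y)$ by its square root and sum over the cells. ■

**Lemma 2.** *If a probability vector $W^\circ\in\mathbb R^k$ has at most $r$ nonzero entries and $0<\delta<1$, then*

$$\Pi(\|W-W^\circ\|_1\le\delta\mid k)\ge(c\delta/k^2)^{r+M}.$$

*Proof.* Write $W=G/\sum_jG_j$ with independent $G_j\sim\mathrm{Gamma}(\alpha_j)$, where $c/k\le\alpha_j\le M$. Put $\xi=\delta/(4k)$. Require that $G_j-W_j^\circ\in[\xi/2,\xi]$ whenever $W_j^\circ>0$, and that the remaining $G_j$ sum to at most $\xi$. Then $\|G-W^\circ\|_1\le\delta/2$, so $\|W-W^\circ\|_1\le\delta$.

Each requirement of the first kind has probability at least $(c\xi/k)(\xi/2)^{\alpha_j}$. The last has probability at least $c\xi^{\alpha}$, where $\alpha$ is the sum of the remaining parameters. Multiplying proves the claim. ■

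Since $\beta_{j,k}\le k$, changing the weights by $1/(k\sqrt n)$ in $\ell_1$ changes $b$ by at most $n^{-1/2}$ uniformly.

### A.2. Polynomial estimates

Let $\mathcal E_L(f)$ be the error of best uniform approximation on $[0,1]$ by polynomials of degree at most $L$, and put $\tilde f(v)=f(\sin^2(v/2))$. We use four classical facts. For the first three, see DeVore & Lorentz (1993).

**(F1)** (Jackson) $\mathcal E_L(f)=O(L^{-s})$ for $f\in C^s$, and $\mathcal E_L(f)\le CL^{-1}\|\tilde f'\|_\infty$.

**(F2)** (Markov, Bernstein) If $\deg P\le L$, then $\|P'\|_\infty\le2L^2\|P\|_\infty$. For complex $z$, we have $|P(z)|\le e^{L\tau}\|P\|_\infty$, where $\tau\ge0$ and $\cosh\tau=|z|+|1-z|$. Also $\|P\|_\infty\le(L+1)\|P\|_2$, by the Legendre expansion.

**(F3)** (Bernstein) Suppose a function is analytic and bounded by 1 inside the ellipse whose foci are the ends of an interval and whose semiaxes sum to the length of that interval. Then, on the interval, it is within $2^{1-D}$ of a polynomial of degree at most $D$.

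**(F4)** (Gronwall, 1913; see Dai & Xu, 2013, Section 2.4) The Cesàro means $(L+1)^{-1}\sum_{l\le L}S_l$ are uniformly bounded on $C[0,1]$.

Put $V_{L,L'}=(L'-L+1)^{-1}\sum_{l=L}^{L'}S_l$. This operator multiplies each Legendre coefficient by a number in $[0,1]$, which is 1 for $l\le L$ and 0 for $l>L'$. By (F4),

$$\|f-V_{L,L'}f\|_\infty\le C\,\frac{L'+1}{L'-L+1}\,\mathcal E_L(f). \tag{8}$$

**Lemma 3.** *A Bernstein density $b$ of order $k$ satisfies*

*(a) $\|b-S_Lb\|_2\le\sqrt k\,e^{-L^2/(2k)}$;*

*(b) $\|\tilde b'\|_\infty\le\sqrt{ek}\,\|b\|_\infty$;*

*(c) $\|b-S_Lb\|_2\le Ce^{-L^2/(2k)}\|b\|_\infty$.*

Part (b) is a form of an inequality of Lorentz (1963).

*Proof.* The vectors $\lambda_{l,k}^{-1/2}T_k\phi_l$, $l<k$, are orthonormal for the uniform distribution on $\{1,\ldots,k\}$. Their inner products with $kW$ are $\lambda_{l,k}^{-1/2}c_l(b)$. Thus $\sum_{l<k}c_l(b)^2/\lambda_{l,k}\le k\sum_jW_j^2\le k$, and (2) gives (a).

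For complex $z$, put $\rho=|z|+|1-z|$. Since the weights are nonnegative, $|b(z)|\le\rho^{k-1}b(|z|/\rho)$. At $z=\sin^2\{(v+\mathrm i\tau)/2\}$ we have $\rho=\cosh\tau$, so

$$|\tilde b(v+\mathrm i\tau)|\le e^{k\tau^2/2}\|b\|_\infty .$$

Cauchy's estimate with radius $k^{-1/2}$ gives (b).

By Parseval's identity on the lines $\tau=\pm L/k$, the Fourier coefficients of $\tilde b$ beyond degree $L$ have sum of squares at most $2e^{-L^2/k}\|b\|_\infty^2$. The Fourier sum of degree $L$ is a polynomial of degree at most $L$ in $x=\sin^2(v/2)$, and $|dx/dv|\le1/2$. This gives (c). ■

The *Bernstein coefficients of degree $m$* of a polynomial $P$ are the $w_j$ in $P(x)=\sum_{j=0}^mw_j\binom mjx^j(1-x)^{m-j}$. For $P=x^l$ they are $\binom jl/\binom ml$. Hence, for fixed $P$,

$$w_j=P^{[m]}(j/m),\quad\text{where }\deg P^{[m]}\le\deg P\text{ and }P^{[m]}\to P\text{ coefficientwise as }m\to\infty. \tag{9}$$

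**Lemma 4.** *For each $\delta\in(0,1)$ there are $c,C$ such that $\deg P\le L\le cm$ implies*

$$\max_j|w_j|\le C\exp\{(1+\delta)L^2/(2m)\}\,\|P\|_\infty .$$

*Proof.* We have $w_0=P(0)$ and $w_m=P(1)$. For $0<j<m$, put $u=j/m$, $g=1-u+ue^{\mathrm iv}$ and $z=ue^{\mathrm iv}/g$. Expanding $g^mP(z)$ gives

$$w_j\binom mju^j(1-u)^{m-j}=\frac1{2\pi}\int_{-\pi}^\pi g^mP(z)e^{-\mathrm ijv}\,dv .$$

Here $|z|+|1-z|=1/|g|$. Let $m'=m/(1+\delta/2)$. As $x\to0$, $\sup_\tau(x\tau-\log\cosh\tau)=x^2/2+O(x^4)$. So, for small $c$, (F2) gives

$$|g|^{m'}|P(z)|\le\exp\{(1+\delta)L^2/(2m)\}\,\|P\|_\infty .$$

Since $|g|^2\le\exp\{-4u(1-u)v^2/\pi^2\}$, the integral of $|g|^{m-m'}$ is at most $C\{mu(1-u)\}^{-1/2}$. By Stirling's formula, the binomial probability on the left is at least $c\{mu(1-u)\}^{-1/2}$. ■

Approximation by polynomials with positive coefficients was studied by Lorentz (1963). We need a version with exact moments and a precise order.

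**Lemma 5.** *Let $p_0\in\mathcal P^s$, $0<\gamma_1<s$ and $k_0=\lceil J^2/(2\gamma_1\log J)\rceil$. For large $J$, there is a Bernstein density $q$ of order $k_0$ with $\deg q\le2J$, $S_Jq=S_Jp_0$ and $\|q-p_0\|_\infty\le CJ^{-s}$.*

*Proof.* Choose $\delta\in(0,1)$ with $\nu=s-(1+\delta)^4\gamma_1>0$. Put $J'=\lfloor(1+\delta)J\rfloor$ and $q=V_{J,J'}p_0$. By (8) and (F1), it remains only to show that the Bernstein coefficients of $q$ of degree $m=k_0-1$ are nonnegative.

Since $L^2/\log L$ increases for $L\ge2$, we have $L^2/(2m)\le(1+\delta)^3\gamma_1\log L$ for $2\le L\le J'$. By Lemma 4, for such $L$, a polynomial of degree at most $L$ and norm $O(L^{-s})$ has Bernstein coefficients $O(L^{-\nu})$.

Let $P_r$ be the best approximation to $p_0$ of degree at most $2^r$, and let $2^{r_1}\le J<2^{r_1+1}$. Write

$$q=P_{r_0}+\sum_{r_0<r\le r_1}(P_r-P_{r-1})+(q-P_{r_1}).$$

The terms after the first contribute at most $C2^{-\nu r_0}$ to each coefficient. By (9), the coefficients of $P_{r_0}$ are at least $\inf p_0-C2^{-sr_0}-o(1)$. A large fixed $r_0$ completes the proof. ■

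**Lemma 6.** *Let $g$ be infinitely differentiable and supported in a compact interval $U\subset(0,1)$, and put $\sigma=\min_U\sqrt{u(1-u)}$. If $\deg Q\le L$ and $|\omega|\ge1.2L/\sigma$, then for each integer $A\ge1$,*

$$\Big|\int g(u)Q(u)e^{\mathrm i\omega u}\,du\Big|\le(6/|\omega|)^A\,\|g^{(A)}\|_\infty\|Q\|_\infty .$$

*Proof.* By conjugation, assume $\omega>0$. Put $F(z)=Q(z)e^{\mathrm i\omega z}$. For $z=u+\mathrm iv$ with $u\in U$ and $v\ge0$, we have $|z|+|1-z|\le1+v^2/(2\sigma^2)\le\cosh(v/\sigma)$. So (F2) gives $|F(z)|\le e^{-\omega v/6}\|Q\|_\infty$. Define

$$G(v)=\int\sum_{l<A}g^{(l)}(u)\frac{(\mathrm iv)^l}{l!}F(u+\mathrm iv)\,du .$$

Then $G(0)$ is the integral to be bounded, and $G(v)\to0$ as $v\to\infty$. After integration by parts the derivative telescopes to

$$G'(v)=-\mathrm i\int g^{(A)}(u)\frac{(\mathrm iv)^{A-1}}{(A-1)!}F(u+\mathrm iv)\,du .$$

Integrating $|G'|$ over $(0,\infty)$ gives the result. ■

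### A.3. Proofs of Theorem 2 and the corollaries

We first obtain contraction for the laws of the counts, and then invert on a set of high posterior probability, as in Knapik & Salomond (2018).

*Proof of Theorem 2.* Note that $J\to\infty$, $J\le n$, and $I_n(J+1)<(J+1)^{2\gamma+2\varsigma}$.

*Step 1: prior mass.* Fix $\gamma_1\in(\gamma,s)$ and take $k_0,q$ from Lemma 5. Let $A$ be a positive integer with $A^2\ge s+3$. By Carathéodory's theorem, some Bernstein density $b^\circ$ of order $k_0$ has at most $AJ+1$ nonzero weights and satisfies $S_{AJ}b^\circ=q$. By (F2) and Lemma 3(a),

$$\|b^\circ-q\|_\infty\le k_0^{3/2}e^{-A^2J^2/(2k_0)}\le J^{3-A^2}\le J^{-s}.$$

Hence $\|b^\circ-p_0\|_\infty\le CJ^{-s}$ and $S_J(b^\circ-p_0)=0$. If $\|b-b^\circ\|_\infty\le n^{-1/2}$, then $\inf b\ge c$, and (5) gives

$$\chi^2(b)\le C\{1+I_n(J+1)J^{-2s}\}\le t:=J+CJ^{2\varsigma-2(s-\gamma)}.$$

We have $t\to\infty$ and $t=o(k_0^\varsigma)$. By Lemma 2,

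$$\Pi(B_t)\ge\exp\{-(a+o(1))k_0^\varsigma-CJ\log n\}. \tag{10}$$

*Step 2: the order.* For the consistency claim, take $K=\lfloor\epsilon J^2\rfloor$ with any fixed $\epsilon\in(0,1)$. For the rate claim, take $K=\lfloor J^2/(2\gamma\log J)\rfloor$. By (iii) or (iv), respectively, $t+J\log n=o(K^\varsigma)$. In both cases $\limsup k_0/K<1$. Since $\sum_{k>K}\eta(k)\le\exp\{-(a-o(1))K^\varsigma\}$, (6) and (10) give $E_{p_0}\Pi(k>K\mid\mathbf y)\to0$.

*Step 3: the laws of the counts.* Let $D=\lceil C_1(J+\sqrt{K\log J})\rceil$ with $C_1\ge4$. On $\{k\le K\}$, every coefficient $c_l(b)$ lies in $[-\sqrt K,\sqrt K]$. Partition this set by placing each of $c_1(b),\ldots,c_D(b)$ in an interval of length $1/(2nD)$. There are at most $e^{CD\log n}$ parts.

By the Cauchy–Schwarz inequality, (3) and Lemma 3(a), each part has

$$d_i\le\frac1{2n}+2\lambda_{D+1,N_i+1}^{1/2}\sqrt K\,e^{-D^2/(2K)} .$$

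By (2), $\sum_i\lambda_{D+1,N_i+1}^{1/2}\le I_n(J+1)$, which is bounded by a fixed power of $J$. So the parts are cells if $C_1$ is large.

By (7) and (10), the event $\{k\le K,\ H^2\le r\}$ has expected posterior probability tending to one, where $r=C(J^{2\varsigma}+D\log n)$. We have $r\le CJ^{2\varsigma}\sqrt{\log J}$ for the first choice of $K$, and $r\le CJ^{2\varsigma}$ for the second.

*Step 4: inversion.* On that event put $f=b-p_0$. By (5) and the definition of $J$,

$$\|S_Jf\|_2^2\le C(1+\|f\|_\infty)\,rJ^{-2\gamma-2\varsigma}. \tag{11}$$

Apply (8) with $L=\lfloor J/2\rfloor$ and $L'=J$. By (F1), (F2) and Lemma 3(b),

$$\|f\|_\infty\le(J+1)\|S_Jf\|_2+C_2\frac{\sqrt K}J(1+\|f\|_\infty),$$

where $C_2$ depends only on $p_0$. Since $\gamma>1$, (11) now gives

$$\frac{\|f\|_\infty}{1+\|f\|_\infty}\le o(1)+C_2\frac{\sqrt K}{J}.$$

For the first choice of $K$, the right side is at most $o(1)+C_2\sqrt\epsilon$. As $\epsilon$ is arbitrary, the posterior is consistent for the supremum distance. KL consistency follows because $\inf p_0>0$.

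For the second choice, $\|f\|_\infty=o(1)$. Then (11), Lemma 3(c) and (F1) give

$$\|f\|_2\le\|S_Jf\|_2+\|b-S_Jb\|_2+\|p_0-S_Jp_0\|_2\le C\{J^{-\gamma}+e^{-J^2/(2K)}+J^{-s}\}\le CJ^{-\gamma}.\qquad■$$

*Proof of Corollary 1.* Fix $\gamma\in(1,s)$. Suppose, more generally, that at least $n'$ of the $N_i$ are at least $N$. By (2), $I_n(l)\ge n'e^{-6l^2/N}$ for $l\le N$. Choose $c\in(0,1)$ with $6c^2\le(s-\gamma)/(s+\varsigma)$. Substitution in the definition of $J$ gives

$$J\ge\big\lfloor c\min\{N,\ \sqrt{N\log n'},\ (n')^{1/(2s+2\varsigma)}\}\big\rfloor. \tag{12}$$

Taking $n'=n$ proves (a) and (b), because $x^{2\varsigma-1}/(\log x)^\varsigma$ is eventually increasing.

For (c), let $L=\min\{N,\lceil\sqrt{2(N+1)\log n}\,\rceil\}$, so that $I_n(L+1)\le1/n$. Put $f(x)=g(x)\cos(3Lx)$, where $g\ne0$ is infinitely differentiable and supported in $[1/4,3/4]$. Then $\|f\|_{C^s}\le CL^s$ and $\|f\|_2\ge c$. By Lemma 6 and (F2), $S_Lf$ tends to zero together with each of its derivatives.

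For small $c$, therefore, $p_1=1+cL^{-s}(f-S_Lf)$ is a density in the stated ball, with $\|p_1-1\|_2\asymp L^{-s}$. By (5), the $\chi^2$ divergence between the laws of the data under $p_1$ and under the uniform density tends to zero. Le Cam's two-point bound gives (c). ■

*Proof of Corollary 2.* For a positive integer $A$, put $N=\lceil A(\log n)^{1/(2\varsigma-1)}\rceil$. Then $N=o(\log n)$ and $P(N_1\ge N)=n^{-o(1)}$. By Chernoff's bound and the Borel–Cantelli lemma, almost surely at least $\sqrt n$ of $N_1,\ldots,N_n$ are at least $N$ for all large $n$. So (12) gives $J\ge\lfloor cN\rfloor$, with $c$ independent of $A$. As $A$ is arbitrary, Condition (iii) of Theorem 2 holds almost surely. ■

### A.4. Sparse Bernstein densities

Write $(z)_l=z(z+1)\cdots(z+l-1)$. The beta moment formula

$$T_k(x^l)(z)=(z)_l/(k+1)_l \tag{13}$$

extends $T_k$ to a degree-preserving bijection on polynomials. For real $z\in(0,k+1)$, $T_kP(z)$ is the mean of $P$ under $\mathrm{Beta}(z,k+1-z)$. Hence $|T_kP|\le\|P\|_\infty$ on $[0,k+1]$.

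**Lemma 7.** *Fix $\epsilon>0$ and let $k=\lfloor\epsilon N^2\rfloor$. There is a continuous map $\Delta:\mathcal P^\infty\to(0,\infty)$ with the following property. For each polynomial $p\in\mathcal P^\infty$ and all large $N$, there is a $W^0\in[0,\infty)^k$ with at most $0.7N$ nonzero entries such that $b^0=\sum_jW_j^0\beta_{j,k}$ satisfies*

$$\|S_Nb^0-p\|_\infty=O(N^{-A})\ \text{ for every }A,\qquad\liminf_{N\to\infty}\|b^0-p\|_1\ge2\Delta(p).$$

*Proof.* Put $x_0=10^{-6}$. The integral of $\{u(1-u)\}^{-1/2}$ over $[x_0,1-x_0]$ is less than $\pi$. By slightly enlarging the intervals of a fine partition, we obtain compact intervals $U_1,\ldots,U_d\subset(0,1)$ whose interiors cover $[x_0,1-x_0]$ and which satisfy

$$\sum_i|U_i|/\sigma_i\le\pi,\qquad\sigma_i=\min_{U_i}\sqrt{u(1-u)} .$$

Take an infinitely differentiable partition of unity $\rho_0,\ldots,\rho_{d+1}$ subordinate to $[0,x_0)$, these interiors, and $(1-x_0,1]$. With small enough overlaps, $\rho_1=1$ on some open interval. Fix a continuous $\zeta\not\equiv0$ supported in that interval, with $0\le\zeta\le1$. None of these choices depends on $p$ or $N$.

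Let $u_j=j/(k+1)$. By (9),

$$p=\frac1{k+1}\sum_{j=1}^kg_k(u_j)\beta_{j,k},$$

where the $g_k$ are polynomials of bounded degree that converge to $p$. They are positive on $[0,1]$ for large $k$. Let $\mu_i$ be the measure with mass $(\rho_ig_k)(u_j)/(k+1)$ at $u_j$.

For $\deg P\le N$ and $\|P\|_\infty\le1$, put $Q(u)=T_kP((k+1)u)$. Then $\deg Q\le N$, $\|Q\|_\infty\le1$, and $\int Pp=\sum_i\int Q\,d\mu_i$. We replace each $\mu_i$ by a sparser measure $\mu_i'$ on the same grid.

*Interior pieces.* For $1\le i\le d$, define

$$h_i=\frac1{k+1}\Big\lfloor\frac{2\pi\sigma_i(k+1)}{1.2N}\Big\rfloor,\qquad\omega_i=\frac{2\pi}{h_i}.$$

Then $\omega_i\ge1.2N/\sigma_i$, and the ratio of the two sides tends to one. Let $\mu_i'$ put mass $h_i(\rho_ig_k)(u)$ at each $u\in h_i\mathbb Z\cap U_i$.

By Poisson summation, $\int Q\,d\mu_i'$ is the sum of the Fourier transform of $\rho_ig_kQ$ over $\omega_i\mathbb Z$. By Lemma 6, this sum is $\int\rho_ig_kQ\,du+O(N^{-A})$, uniformly in $Q$. The same argument with spacing $1/(k+1)$ gives the same expression for $\int Q\,d\mu_i$. The measures $\mu_1',\ldots,\mu_d'$ together have at most $\sum_i(|U_i|/h_i+1)\le(0.6+o(1))N$ atoms.

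*Boundary pieces.* Put $D=\lceil0.005N\rceil$. By Carathéodory's theorem, there is a nonnegative measure $\mu_0'$, carried by at most $D+1$ atoms of $\mu_0$, with the same moments of orders $0,\ldots,D$.

On the ellipse of (F3) for $[0,x_0]$ we have $|z|\le2x_0$, so (F2) gives $|Q(z)|\le e^{3N\sqrt{x_0}}=e^{0.003N}$. Therefore

$$\Big|\int Q\,d(\mu_0-\mu_0')\Big|\le2^{2-D}e^{0.003N}\le4e^{-cN}.$$

Treat $\mu_{d+1}$ symmetrically.

Let $W_j^0$ be the mass of $\sum_i\mu_i'$ at $u_j$. At most $0.7N$ entries are nonzero, and $\int P(b^0-p)=O(N^{-A})$ uniformly in $P$, for every $A$. Taking $P=\phi_l/\sqrt{2l+1}$, $l\le N$, proves the first assertion.

*Oscillation.* Put $f(x)=\zeta(x)\cos(\omega_1x)$. We have $\omega_1/\sqrt k\to\kappa:=1.2/(\sigma_1\sqrt\epsilon)$. If $X_j\sim\beta_{j,k}$, then $X_j$ has mean $u_j$ and variance at most $1/(4k)$. So, uniformly in $j$,

$$Ef(X_j)=\zeta(u_j)E\cos(\omega_1X_j)+o(1).$$

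Only $\mu_1'$ has atoms where $\zeta\ne0$, and at these atoms $\omega_1u_j\in2\pi\mathbb Z$. Also, $\sqrt k(X_j-u_j)$ converges in law to a centred normal with variance $u(1-u)$ whenever $u_j\to u\in(0,1)$. Passing to the limit in the Riemann sum gives

$$\int fb^0\to\int\zeta(u)p(u)e^{-\kappa^2u(1-u)/2}\,du\ \ge\ e^{-\kappa^2/8}\int\zeta p=:2\Delta(p).$$

Finally, $\int fp\to0$ by the Riemann–Lebesgue lemma, and $|f|\le1$. ■

The next lemma keeps a sparse mixture of one order apart from the sparse mixtures of all other orders. Let $N\le K$ and $Z=(3K)^N$. Write $|P|_1$ for the sum of the absolute values of the monomial coefficients of $P$.

**Lemma 8.** *Let $k,k'\le K$.*

*(a) If $Q$ is a product of at most $N$ factors $z-j$, with integers $0\le j\le K$, then $P=T_{k'}^{-1}Q$ has integer coefficients and $|P|_1\le Z^2$.*

*(b) Let $\Omega\subset\{1,\ldots,k\}$ satisfy $|\Omega\cup(\Omega+1)|>N$, and let $\Omega'\subset\{1,\ldots,k'\}$ satisfy $|\Omega'|\le N-1$. Suppose that $k'\ne k$ or $\Omega\not\subset\Omega'$. Then there is a polynomial $P$ of degree at most $N$ with*

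$$|P|_1\le Z^2,\qquad T_{k'}P=0\text{ on }\Omega',\qquad\max_{j\in\Omega}|T_kP(j)|\ge1/Z .$$

*Proof.* Since $(z-j)(z)_l=(z)_{l+1}-(l+j)(z)_l$, we can write $Q=\sum_lq_l(z)_l$ with integers $q_l$ and $\sum_l|q_l|\le Z$. By (13), $P=\sum_lq_l(k'+1)_lx^l$. As $(k'+1)_l\le Z$, this proves (a).

For (b), put $Q(z)=\prod_{j\in\Omega'}(z-j)$, $P_0=T_{k'}^{-1}Q$ and $P_1=T_{k'}^{-1}(zQ)$. Both have the first two properties. The values of $T_kP_0$ and $T_kP_1$ at integers are integer multiples of $1/(k+1)_N$, and $(k+1)_N\le Z$. So it suffices to show that they do not both vanish on $\Omega$. This is clear if $k'=k$, since then $T_kP_0=Q$.

Let $k'\ne k$. The following identities hold for every $k$ and $P$, as one checks on monomials using (13):

$$T_k\{(k+1)xP-x(1-x)P'\}(z)=z\,T_kP(z), \tag{14}$$

$$T_k(xP)(z)=\frac z{k+1}T_{k+1}P(z+1),\qquad T_k\{(1-x)P\}(z)=\frac{k+1-z}{k+1}T_{k+1}P(z). \tag{15}$$

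Identity (14) at order $k'$ gives $P_1=(k'+1)xP_0-x(1-x)P_0'$. At order $k$ it then gives

$$T_kP_1(z)=z\,T_kP_0(z)+(k'-k)\,T_k(xP_0)(z).$$

Suppose that $T_kP_0$ and $T_kP_1$ both vanish on $\Omega$. Then so do $T_k(xP_0)$ and $T_k\{(1-x)P_0\}$. By (15), $T_{k+1}P_0$ vanishes on $\Omega\cup(\Omega+1)$. This is impossible for a nonzero polynomial of degree at most $N-1$. ■

### A.5. Proofs of Theorems 3 and 1

*Proof of Theorem 3.* All limits are along the subsequence in Condition (iii). Choose $\epsilon\in(0,1)$ so small that $k=\lfloor\epsilon N^2\rfloor$ satisfies $\eta(k)\ge n^{-0.01N}$ for large $n$. This is possible because $N^{2\varsigma}=O(N\log n)$. In this proof, $k'$ denotes the order of a general $b$. Put

$$K=\lceil(\log n)^{2+2/\varsigma}\rceil,\qquad Z=(3K)^N,\qquad\delta=n^{-0.49}.$$

Then $N,k\le K$ and $\Pi(k'>K)\le n^{-N}$. Moreover,

$$Z=n^{o(1)}. \tag{16}$$

Indeed, $\log Z\le CN\log\log n$. This is $o(\log n)$ when $N\le\sqrt{\log n}$, and otherwise it is at most $CN\log N=o(\log n)$.

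Fix a polynomial $p\in\mathcal P^\infty$. Steps 1–3 construct densities $p_n^*\to p$ at which the posterior fails for sample size $n$.

*Step 1: a generic sparse density.* Take $W^0$ from Lemma 7. Enlarge its support to a set $\Omega\subset\{1,\ldots,k\}$ of size $\lfloor0.9N\rfloor$, adding only points at distance at least 2 from all other points of $\Omega$. This is possible since $k/N\to\infty$. Then $|\Omega\cup(\Omega+1)|\ge2|\Omega|-0.7N>N$.

Lemma 8(b) applies to at most $K(K+1)^{N-1}\le Z$ pairs $(k',\Omega')$. Fix a polynomial $P$ for each of them. Let $\xi$ have independent uniform $[0,1]$ entries on $\Omega$ and zeros elsewhere. In the sum

$$\sum_j(W_j^0+\xi_j/Z)\,T_kP(j),$$

some $\xi_j$ has a coefficient of absolute value at least $Z^{-2}$. So the sum lies in $[-Z^{-4},Z^{-4}]$ with probability at most $2Z^{-2}$. By the union bound, some $\xi$ avoids all these events.

For this $\xi$, normalize $W^0+\xi/Z$ to a probability vector $W^*$, and let $b^*$ be the resulting Bernstein density. Since $\sum_jW^0_j=\int S_Nb^0=1+O(N^{-A})$, the normalizing constant tends to one and $\|W^*-W^0\|_1=O(N^{-A})$ for every $A$. Thus

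$$\Big|\int Pb^*\Big|\ge\tfrac12Z^{-4}\quad\text{for each of the chosen polynomials }P. \tag{17}$$

Put $p_n^*=S_Nb^*$. By Lemma 7, $\|p_n^*-p\|_\infty=O(N^{-A})$ for every $A$. By Markov's inequality in (F2), $p_n^*$ belongs to $\mathcal P^\infty$ for large $n$ and converges there to $p$. Also,

$$\liminf\|b^*-p_n^*\|_1\ge2\Delta(p). \tag{18}$$

We now let $p_n^*$ be the true density. It gives the data the same law as $b^*$ does.

If $\|b-b^*\|_\infty\le n^{-1/2}$, then $(N+1)|\psi_b-\psi_{p_n^*}|\le n^{-1/2}$ and $(N+1)\psi_b\ge c$. Hence $\chi^2(b)\le C\le N$, and Lemma 2 gives

$$\Pi(B_N)\ge\eta(k)\{c/(k^3\sqrt n)\}^{0.9N+M}\ge n^{-0.46N-o(N)}. \tag{19}$$

The laws $\psi_b(\cdot\mid N)$ lie in an $N$-dimensional simplex, so the whole parameter space is a union of $e^{CN\log n}$ cells. By (7) with $t=N$, the posterior concentrates on $\{H^2\le CN\log n\}$. For $l\le N$,

$$\int x^lb=\sum_y\psi_b(y\mid N)\binom yl\Big/\binom Nl,$$

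and the ratios of binomial coefficients lie in $[0,1]$. The $\ell_1$ distance between two laws is at most $2h$. Using also (6) for $\{k'>K\}$, we conclude that

$$\mathcal M=\Big\{k'\le K,\ \max_{l\le N}\Big|\int x^l(b-b^*)\Big|\le\delta\Big\}$$

has expected posterior probability tending to one.

*Step 2: fits with few large weights are close to $b^*$.* For $(k',W)\in\mathcal M$, put $\Omega'=\{j:W_j>Z^{-8}\}$, and suppose that $|\Omega'|\le N-1$. If $k'\ne k$ or $\Omega\not\subset\Omega'$, the polynomial chosen for this pair satisfies

$$\Big|\int Pb^*\Big|\le Z^2\delta+\sum_{j\notin\Omega'}W_j|T_{k'}P(j)|\le Z^2\delta+Z^{-5}.$$

By (16), this contradicts (17). Therefore $k'=k$ and $\Omega\subset\Omega'$.

For $j\in\Omega'$, apply Lemma 8(a) to $Q(z)=\prod_{i\in\Omega'\setminus\{j\}}(z-i)$. With $P=T_k^{-1}Q$,

$$\int P(b-b^*)=Q(j)(W_j-W_j^*)+\sum_{i\notin\Omega'}Q(i)W_i .$$

Since $|Q(j)|\ge1$, we obtain $|W_j-W_j^*|\le Z^2\delta+Z^{-5}$. The same bound is immediate for $j\notin\Omega'$. Consequently,

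$$\|b-b^*\|_1\le K(Z^2\delta+Z^{-5})\to0 .$$

*Step 3: fits with many large weights are negligible.* Fix $k'\le K$ and a set $\Omega''\subset\{1,\ldots,k'\}$ of size $N$. Condition on the order $k'$ and on the weights outside $\Omega''$, and let $w\le1$ be the remaining mass. The conditional density of $N-1$ of the weights in $\Omega''$ is

$$\frac{\Gamma(\sum_{\Omega''}\alpha_j)}{\prod_{\Omega''}\Gamma(\alpha_j)}\;w\prod_{j\in\Omega''}\frac{(W_j/w)^{\alpha_j}}{W_j}.$$

We have $c/K\le\sum_{\Omega''}\alpha_j\le M$, and $\Gamma\ge1/2$ on $(0,\infty)$. So this density is at most $CK2^NZ^{8N}$ wherever all $N$ weights exceed $Z^{-8}$.

Now take two members of $\mathcal M$ of order $k'$ whose weights agree outside $\Omega''$. Lemma 8(a), with $Q(z)=\prod_{i\in\Omega''\setminus\{j\}}(z-i)$, shows that their $j$th weights differ by at most $2Z^2\delta$ for each $j\in\Omega''$. The relevant section of $\mathcal M$ thus has volume at most $(2Z^2\delta)^{N-1}$.

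Summing over $k'$ and $\Omega''$, and using (16) and $N\to\infty$, we find

$$\Pi(\mathcal M\cap\{|\Omega'|\ge N\})\le CK^{N+2}2^NZ^{8N}(2Z^2\delta)^{N-1}=n^{-0.49N+o(N)}.$$

By (6) and (19), the expected posterior probability of this set is at most $e^{-N}+n^{-0.03N+o(N)}$, which tends to zero.

*Step 4: passing to a fixed density.* For $q\in\mathcal P^\infty$, define

$$\Phi_n(q)=E_q\Pi\{\|b-q\|_1>\Delta(q)\mid\mathbf y\}.$$

Steps 1–3, (18) and the continuity of $\Delta$ show that $\Phi_n(p_n^*)\to1$.

The expectation defining $\Phi_n$ is a finite sum with weights continuous in $q$, and the posterior does not depend on $q$. By Fatou's lemma, $\Phi_n$ is lower semicontinuous. Hence

$$\mathcal O_r=\bigcup_{n\ge r}\{q:\Phi_n(q)>1-1/r\}$$

is open for each positive integer $r$. Its closure contains every polynomial in $\mathcal P^\infty$, so it is dense.

The space $\mathcal P^\infty$ is an open subset of a closed affine subspace of the Fréchet space $C^\infty[0,1]$, so it is a Baire space. Every $p_0$ in the residual set $\bigcap_r\mathcal O_r$ satisfies $\limsup_n\Phi_n(p_0)=1$. ■

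*Proof of Theorem 1.* Suppose that (4) holds. Since $\sqrt{N\log n}\ge\min\{N,\log n\}$ and $2\varsigma-1>1$, we have $R_n^{2\varsigma-1}/\log n\to\infty$. Corollary 1(a) gives consistency for the supremum and KL distances, and hence for all four distances.

Conversely, consistency for any of the four distances implies $L_1$ consistency, by Pinsker's inequality in the KL case. If (4) fails, there is a subsequence along which $N^{2\varsigma-1}=O(\log n)$ and either $N$ is constant or $N\to\infty$.

If $N$ is constant, the densities $1$ and $1+c\phi_{N+1}$, with $c>0$ small, give the data the same law along the subsequence. The posterior cannot be $L_1$ consistent at both.

If $N\to\infty$, then $N\log N=o(\log n)$ because $2\varsigma-1>1$. Theorem 3 then gives a density in $\mathcal P^\infty\subset\mathcal P^s$ at which $L_1$ consistency fails. ■
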